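# Kernel Certificates Are Instance-Optimal: A Quantification of the Cost of Certifying Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness certificate is a high-probability upper bound on the discrimination that any predictor can commit using a given representation. Kernel statistics are a convenient surrogate, but their guarantees normally cover only a ball in a reproducing kernel Hilbert space (RKHS). We prove that a suitably chosen kernel covers all predictors and loses only a universal constant. For every encoder, every distribution of features and labels, and each of independence, separation and calibration, a single kernel U-statistic matches the best certificate that uses the same number of sensitive attributes. The kernel and the smallest certifiable violation are computed by semidefinite programming. For independence and separation, this violation also equals, up to constants, the accuracy of the representation on its best family of nearly uncorrelated tasks. The feature distribution can be learned from records that lack the sensitive attribute. For restricted downstream classes, kernels remain optimal whenever the induced metric has cotype 2, and can be exponentially suboptimal otherwise.

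## 1 Introduction

An organization that releases a data representation cannot foresee which predictors will be trained on it. Let $X$ be the input, $Y$ the target, and $S\in\{0,1\}$ the sensitive attribute. Records $R=(X,Y)$ are often plentiful, while $S$ must be collected separately, for instance by a survey. We ask what can be guaranteed from $n$ observations of $S$.

**Fair Representation Learning.** In fair representation learning (FRL, [2]), a possibly randomized encoder maps $X$ to a representation $Z$. The three standard criteria all have the form $S\perp V\mid W$:

- **Independence** ($S\perp Z$): $V=Z$ and $W$ is constant.
- **Separation**, or equalized odds (EO, [3]) ($S\perp Z\mid Y$): $V=Z$ and $W=Y$.
- **Calibration** ($S\perp Y\mid Z$): $V=Y$ and $W=Z$.

Write $\sigma=2S-1$ and $\theta_w=\Pr(S=1\mid W=w)$. We measure the violation by

$$
\Delta:=\mathbb E\big|\mathbb E[\sigma\mid V,W]-\mathbb E[\sigma\mid W]\big|
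=\sum_w \Pr(W=w)\,4\theta_w(1-\theta_w)\,d_{\rm TV}(V_0^w,V_1^w),\tag{1}
$$

where $V_s^w$ is the law of $V$ given $S=s$ and $W=w$. For independence and separation, $\Delta$ bounds the correspondingly weighted parity or EO gap of every predictor $h(Z)\in[0,1]$.

**Kernel Statistics as Certificates.** Ni and Huo [1] study these three criteria through the maximum mean discrepancy (MMD, [7]). They propose the empirical version of a statistic $\mathrm{EO}_k$ as a certificate of fairness, and argue that MMD should replace total variation in FRL.

Their guarantee covers predictors in an RKHS ball and leaves the kernel unspecified. It also merges the two labels into one mixture, so violations can cancel: if $Z=Y\oplus S$ and $\Pr(Y=0\mid S=0)=1/2$, then $\mathrm{EO}_k=0$. Their proposal thus raises a basic question. *Can one kernel statistic certify fairness against all predictors, and how much does it lose to the best possible procedure?*

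### 1.1 Main Contribution: An Optimal Kernel for Every Encoder

We show that it can, and that it loses only a universal constant.

**Technical Overview.** Once the law $\mu$ of $R$ is fixed, the only unknown is $f(r)=\mathbb E[\sigma\mid R=r]$. For all three criteria, including calibration, $\Delta$ is a seminorm of $f$. Define

$$
\Phi_n=\sqrt{\pi/2}\,\max_G\ \mathbb E\,\Delta(G).
$$

The maximum is over centered Gaussian functions $G$ of the record whose variance is at most $1$ and whose covariance between two random records has root mean square at most $1/n$. A clipped copy of the optimal $G$ is a violation that no procedure can detect. The dual solution of this program gives a kernel that detects every sufficiently larger violation.

**Instance Optimality.** The smallest violation that any procedure can certify lies between $\Phi_n/320$ and $26\Phi_n$, and a single kernel attains the upper bound (Theorem 2.4). No smoothness or spectral assumption is needed.

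**Formalizing the Trade-off with Accuracy.** For independence and separation, $\Phi_n$ is within a factor $7$ of the largest average advantage that $Z$ offers on a family of tasks with pairwise correlations of order $1/n$ (Theorem 2.5). A representation is therefore hard to certify exactly when it is useful for many unrelated tasks.

**Distribution-Free Guarantees.** The kernel can be computed from $N$ records without the attribute. The resulting certificate is valid for every distribution. It matches the best procedure that knows $\mu$, up to a constant factor and an explicit term of order $N^{-1/2}$ (Theorem 2.7).

### 1.2 Related Works: The Limits of Existing Certificates and Tests

Gitiaux and Rangwala [4] show that a plug-in auditor estimates the parity violation with error of order $\sqrt{I_{\chi^2}/n}$, where $I_{\chi^2}$ is the $\chi^2$-information between $X$ and $Z$ within a group. FARE [5] certifies encoders with finitely many cells through a confidence interval in each cell. Neither uses records without the attribute, and neither is shown to be optimal for a given encoder. Smola and Smola [6] show that finitely many mean comparisons cannot certify exact fairness, and bound the residual MMD at the population level.

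Kernel tests are known to be minimax optimal over specific smoothness classes [8, 9]. Bun, Desai and Ferreira Pinto [13] study testing against a prescribed class of distinguishers. The closest analogue of our result is the instance-optimal identity test of Valiant and Valiant [10], and its interpretation by Blais, Canonne and Gur [11] through a splitting into two norms. These correspond to a deterministic encoder, where the problem separates into cells and a weighted $\chi^2$ statistic suffices. A randomized encoder couples the cells, so the optimal statistic and the hardest alternatives are no longer diagonal. To our knowledge, no constant-factor optimality theorem for general encoders was known.

Several of our tools are classical. The mixture lower bound is Ingster's method [12]. The change of density and the self-bounding truncation come from proofs of Grothendieck's inequality and of Maurey's extension to cotype 2; see [15]. Juditsky and Nemirovski [14] pair semidefinite duality with Gaussian priors to prove that linear *estimators* are nearly optimal. Tolerating a small $\chi^2$-type violation while testing in total variation follows [18].

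### 1.3 When MMD Should Be Preferred in FRL

**From Total Variation to MMD.** MMD is usually adopted for computational reasons, as a relaxation of total variation. Our results give a statistical justification, provided that the kernel is built from the encoder and evaluated on the records.

**Other Integral Probability Metrics.** One might expect a smaller downstream class to be easier for a kernel. This is false. The deciding property is geometric: kernels remain optimal when the induced metric has cotype 2 (Theorem 2.8). For decision stumps on $D$ bits, every kernel certificate needs $\Omega(\sqrt D)$ attributes, although $O(\log D)$ suffice for another method (Proposition 2.9).

## 2 Main Theoretical Results

Section 2.1 constructs the certificate and states its optimality. Section 2.2 relates it to accuracy. Section 2.3 removes the knowledge of $\mu$, and Section 2.4 treats restricted downstream classes.

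Throughout, $n\ge2$. The encoder is known and fixed before the audit, and its noise is independent of $(X,Y,S)$. Records and representations take finitely many values, but no constant depends on how many. The letters $C,c$ denote positive universal constants.

### 2.1 Kernel-based Certificates

Discard records of probability zero, and let $R'$ be an independent copy of $R$. We identify a symmetric function $\Sigma(r,r')$ with the operator $u\mapsto\mathbb E[\Sigma(\cdot,R)u(R)]$ on $L_2(\mu)$. Then $\|\Sigma\|_{\rm HS}^2=\mathbb E\,\Sigma(R,R')^2$.

Call $o=(v,w)$ an *outcome*. Let $\kappa_r$ be the law of $(V,W)$ given $R=r$, and let $p=\mathbb E\kappa_R$. For a vector $u$ indexed by outcomes, put $(Ju)(v,w)=p(v\mid w)\sum_{v'}u(v',w)$, choosing any conditional law when $p(w)=0$. Define

$$
a_r=(I-J)\kappa_r,\qquad Tf=\mathbb E[f(R)\,a_R].
$$

For $f=\mathbb E[\sigma\mid R]$ we have $Tf(v,w)=p(v,w)\big(\mathbb E[\sigma\mid v,w]-\mathbb E[\sigma\mid w]\big)$. Hence $\Delta(f)=\|Tf\|_1$. We also use the root-mean-square version of (1), defined by $\Delta_2(f)^2=\sum_o Tf(o)^2/p(o)$. It vanishes exactly when $\Delta(f)$ does.

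**Definition 2.1 (Certificate).** A *certificate* is a function $U$ of $n$ i.i.d. pairs $(R_i,\sigma_i)$ such that $\Pr_f(U\ge\Delta(f))\ge0.9$ for every $f$ with $|f|\le1$. It may be randomized and may depend on $\mu$ and the encoder. Its *radius* is the smallest $\rho$ such that $\Pr_f(U\le\rho)\ge0.9$ whenever $\Delta(f)=0$.

A *kernel certificate* is a certificate that is a nondecreasing function of

$$
\widehat Q_k=\frac1{n(n-1)}\sum_{i\ne j}\sigma_i\sigma_j\,k(R_i,R_j)
$$

for one positive semidefinite kernel $k$.

When the groups are equally likely, $4\widehat Q_k$ is an unbiased estimate of the squared MMD between them.

**Definition 2.2 (Certification Program).** Let

$$
\mathcal C_n=\{\Sigma\succeq0:\ \Sigma(r,r)\le1\text{ for all }r,\ \ \|\Sigma\|_{\rm HS}\le1/n\}.
$$

With $s_\Sigma(o)=\mathbb E[a_R(o)\,a_{R'}(o)\,\Sigma(R,R')]$, define

$$
\Phi_n=\max_{\Sigma\in\mathcal C_n}\ \sum_o\sqrt{s_\Sigma(o)}.\tag{2}
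$$

This is a semidefinite program of size polynomial in the numbers of records and outcomes. It agrees with the description in Section 1.1, because $s_\Sigma(o)$ is the variance of $TG(o)$ when $G$ has covariance $\Sigma$.

The next lemma splits any feature map into a part that can be estimated and a part that is negligible for every bounded $f$.

**Lemma 2.3 (Kernel Extraction).** Let $a_r$ be arbitrary vectors in a Euclidean space, and put $Tf=\mathbb E[f(R)a_R]$, $A=T^*T$ and $\Gamma^2=\max_{\Sigma\in\mathcal C_n}\operatorname{tr}(A\Sigma)$.

1. With functions $d$ acting by multiplication,
$$\Gamma^2=\min_{d\ge0}\Big\{\mathbb E\,d(R)+\tfrac1n\|(A-d)_+\|_{\rm HS}\Big\}.$$
2. There is a splitting $a_r=b_r+c_r$ such that $\mathbb E|b_R|^2\le\mathbb E|a_R|^2$ and, for $k(r,r')=\langle b_r,b_{r'}\rangle$,
$$\sup_{|f|\le1}\big|\mathbb E[f(R)c_R]\big|^2+\tfrac1n\|k\|_{\rm HS}\le\Gamma^2.$$
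3. Let $U=(4\widehat Q_k+164\,\Gamma^2)_+^{1/2}$. For every $|f|\le1$, with probability at least $0.95$,
$$|Tf|^2\le U^2\le12\,|Tf|^2+328\,\Gamma^2.$$

See Appendix 4.2 for the proof.

**Theorem 2.4 (Instance Optimality of Kernel Certificates).** Fix any encoder, any $\mu$, and any of the three criteria.

1. There is a kernel certificate $U$ such that, for every $|f|\le1$, with probability at least $0.95$,
$$\Delta(f)\le U\le5\,\Delta_2(f)+26\,\Phi_n.$$
2. Let $U'$ be any certificate. If $\Delta(f_0)=0$ and $|f_0|\le1-\tau$ for some $\tau\in(0,1]$, then
$$\Pr\nolimits_{f_0}\big(U'\ge\tau\Phi_n/320\big)\ge0.7.$$

In particular, the optimal radius lies in $[\Phi_n/320,\ 26\Phi_n]$.

See Appendix 4.3 for the proof.

Part 2 applies at every fair distribution for which $\Pr(S=1\mid R)$ stays away from $0$ and $1$. Even a certificate designed for that one distribution gains only a constant over the kernel. Part 1 allows $X$ to depend strongly on $S$. Its bound remains of order $\Phi_n$ for approximately fair encoders with $\Delta_2\le\Phi_n$.

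### 2.2 Accuracy–Certification Trade-off

Consider independence or separation. A *task* is a label $B\in\{\pm1\}$, generated from $R$ independently of the encoder's noise, with $\mathbb E[B\mid W]=0$. We identify it with $g=\mathbb E[B\mid R]$. Its *advantage* is

$$
\operatorname{Adv}(g)=2\sup_h\operatorname{BA}(h)-1,
$$

where $\operatorname{BA}(h)$ is the balanced accuracy of a predictor of $B$ from $(Z,W)$.

**Theorem 2.5 (Accuracy and Certification).** Let $\operatorname{Acc}_n$ be the supremum of $\mathbb E\operatorname{Adv}(g)$ over distributions on tasks such that two independent draws satisfy $\mathbb E\langle g,g'\rangle_{L_2(\mu)}^2\le n^{-2}$. Then

$$
\Phi_n/7\le\operatorname{Acc}_n\le\Phi_n.
$$

In particular, if $m$ pairwise orthogonal tasks each have advantage at least $\beta$, then $\Phi_n\ge\beta\min\{1,m^{1/4}/\sqrt n\}$.

See Appendix 4.4 for the proof.

Certifying such a representation at a level $\varepsilon<\beta/320$ therefore requires $\Omega(\beta^2\sqrt m/\varepsilon^2)$ attributes. Conversely, accuracy on weakly correlated tasks is the only obstacle to certification.

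For all three criteria, the program also has a spectral bound.

**Corollary 2.6 (Spectral Formula).** Let $\alpha_j$ be the eigenvalues of the quadratic form $\Delta_2^2$ on $L_2(\mu)$. Then

$$
\Phi_n^2\le\min_{t\ge0}\Big\{t+\frac1n\Big(\sum_j(\alpha_j-t)_+^2\Big)^{1/2}\Big\}.
$$

Equality holds if $\mu$ and $p$ are uniform and a finite group acts transitively on both records and outcomes while preserving $a_r(o)$.

This is also proved in Appendix 4.4.

For independence, the $\alpha_j\in[0,1]$ are the squared canonical correlations of $X$ and $Z$, and their sum is $I_{\chi^2}(X;Z)$. Taking $t=0$ gives $\Phi_n\le I_{\chi^2}(X;Z)^{1/4}/\sqrt n$. Two cases of equality show the possible range:

- **Cells.** If $Z=X$ is uniform on $m$ values, then $\Phi_n^2=\min\{1,\sqrt{m-1}/n\}$. This is the familiar rate of uniformity testing.
- **Noisy bits.** Let $X$ be uniform on $\{\pm1\}^D$, and flip each bit with probability $(1-\varrho)/2$. The nonzero eigenvalues are $\varrho^{2j}$, with multiplicity $\binom Dj$ for $j\ge1$. For fixed $\varrho\in(0,1)$ and $j$, it follows that $\Phi_n\to\varrho^{j+1}$ when $D^{j/2}\ll n\ll D^{(j+1)/2}$. With $\mu$ known, polynomially many attributes thus certify any fixed level, although $I_{\chi^2}=(1+\varrho^2)^D-1$.

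### 2.3 Distribution-Free Framework with Convergence Guarantees

Now let $\mu$ be unknown. There are $N$ i.i.d. individuals. The auditor sees all their records, and sees the attribute at $n$ indices drawn uniformly with replacement.

For a probability vector $\lambda$ on outcomes, write $|u|_\lambda^2=\sum_ou(o)^2/\lambda(o)$. Fix a positive probability vector $\lambda_0$ and a number $\chi$ with $|\kappa_r|_{\lambda_0}^2\le\chi$ for every possible record. These depend only on the encoder and the criterion. With uniform $\lambda_0$, one may always take $\chi$ to be the number of outcomes.

**Theorem 2.7 (Unknown Feature Distribution).** One can compute a kernel $k$ from the $N$ records alone, together with a nondecreasing function $U$ of $\widehat Q_k$, such that the following holds. For every law of $(X,Y,S)$, with probability at least $0.9$,

$$
\Delta\le U\le C\big(\Delta_2+\Phi_n+\sqrt{\chi/N}\big).
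$$

Here $\Phi_n$ is the value of (2) at the true $\mu$.

See Appendix 4.5 for the proof.

An auditor who knows $\mu$ can simulate the extra records, so the lower bound of Theorem 2.4 still applies. The certificate is therefore instance-optimal once $N\ge\chi/\Phi_n^2$.

Some extra records are necessary in general. For the identity encoder on $m$ values, $\Phi_n\le m^{1/4}/\sqrt n$ for every $\mu$, whereas testing equality of two unknown distributions needs $\Omega(m^{2/3})$ samples [17].

### 2.4 Restricted Downstream Classes

Let $\mu$ be known again, and allow $Z$ to be continuous. For a class $\mathcal H$ of real functions, replace $\Delta$ in Definition 2.1 by

$$
\Delta_{\mathcal H}(f)=\sup_{h\in\mathcal H}\big|\mathbb E\big[(\sigma-\mathbb E[\sigma\mid W])\,h(V,W)\big]\big|.
$$

We assume this is finite, so that it extends to a seminorm on $L_2(\mu)$. Its *cotype 2 constant* is the least $K\ge1$ such that

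$$
\sum_j\Delta_{\mathcal H}(f_j)^2\le K^2\,\mathbb E\,\Delta_{\mathcal H}\Big(\sum_j\xi_jf_j\Big)^2
$$

for all finite families $(f_j)$, where the $\xi_j$ are i.i.d. standard Gaussians.

**Theorem 2.8 (Cotype 2).** Some kernel certificate for $\Delta_{\mathcal H}$ has radius at most $CK\sqrt{\log(eK)}$ times the optimal radius.

Subspaces of $L_q$ with $1\le q\le2$ have $K\le\sqrt{\pi/2}$. The theorem thus covers all measurable $[0,1]$-valued predictors of a continuous representation, all $1$-Lipschitz functions of a real score, and every RKHS ball. The exponent $2$ cannot be increased.

**Proposition 2.9 (Failure Beyond Cotype 2).** Let $2<q\le\infty$ and $1/q+1/q'=1$. Consider independence, with $Z=X$ uniform on $\{\pm1\}^D$ and $\mathcal H=\{\langle u,\cdot\rangle:\|u\|_{q'}\le1\}$. Then $\Delta_{\mathcal H}\le1$, and some certificate has radius at most $(8\log(20D)/n)^{1/2-1/q}$. If $n\le c\sqrt D$, every kernel certificate has radius at least $1$, even when its kernel is chosen after seeing the records.

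Both results are proved in Appendix 4.6.

## 3 Conclusion

For every encoder, one kernel statistic certifies fairness as well as any procedure can, up to a universal constant. A convex program gives both the kernel and the limit of certification. For independence and separation, that limit is set by the accuracy of the representation on unrelated tasks.

The results concern a binary attribute observed on a random sample, and the constants are not optimized. Taking a median of repetitions gives confidence $1-\delta$ at a factor $O(\log(1/\delta))$ in sample size. We do not claim that this factor is optimal. The optimal certificate for a general encoder when no extra records are available remains open.

## 4 Appendix

We first collect the Gaussian tools and prove a lemma on clipping. The remaining proofs follow the order of the statements.

### 4.1 Preliminary: Gaussian Vectors and Clipping

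We use four known facts. Dots denote derivatives.

- **(F1) Covariance identity [19].** Let $(\xi,\zeta)$ be centered and jointly Gaussian, and let $\psi$ be Lipschitz. Then
$$\operatorname{Cov}(\psi(\xi),\psi(\zeta))=\operatorname{Cov}(\xi,\zeta)\int_0^1\mathbb E\big[\dot\psi(\xi)\,\dot\psi(t\zeta+\sqrt{1-t^2}\,\zeta')\big]\,dt,$$
where $\zeta'$ is an independent copy of $\zeta$.
- **(F2) Maurey–Pisier inequality [16, Theorem 2.2].** Let $G,\tilde G$ be i.i.d. centered Gaussian vectors, and let $F$ be Lipschitz with $\mathbb EF(G)=0$. Then $\mathbb Ee^{F(G)}\le\mathbb E\exp\big(\frac\pi2\nabla F(G)\cdot\tilde G\big)$.
- **(F3) Little Grothendieck inequality [15].** If $\Sigma\succeq0$ and $\Sigma_{ii}\le1$, then all Euclidean vectors $c_i$ satisfy $\sum_{i,j}\Sigma_{ij}\langle c_i,c_j\rangle\le\frac\pi2\max_{\epsilon_i=\pm1}|\sum_i\epsilon_ic_i|^2$.
- **(F4) Small balls [20, 21].** There is a universal $c_0>0$ such that $\Pr\big(\|G\|<c_0(\mathbb E\|G\|^2)^{1/2}\big)\le0.1$ for every seminorm and every centered Gaussian vector.

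For $L>0$, let $\phi$ clip its argument to $[-L,L]$, and put $\psi(t)=t-\phi(t)$. Both are applied coordinatewise. Let $\eta_L^2=\Pr(|\xi|>L)$ for a standard Gaussian $\xi$.

**Lemma 4.1 (Clipping).** Let $G$ be centered Gaussian with covariance $\Sigma\in\mathcal C_n$.

1. The random functions $\phi(G)$ and $\psi(G)/\eta_L$ are centered, and their covariances belong to $\mathcal C_n$.
2. Suppose $L\ge5$, $\tau\in(0,1]$ and $|f_0|\le1-\tau$. Draw $f=f_0+\tau\phi(G)/L$, and then draw $n$ observations under $f$. Their law is within total variation $0.04$ of the law of $n$ observations under $f_0$.

*Proof.* Both $\phi$ and $\psi$ are odd, which gives centering. We have $|\dot\phi|\le1$ and $\dot\psi(t)=\mathbf 1\{|t|>L\}$, and every $G(r)$ has variance at most $1$. By (F1), the covariances of $\phi(G)$ and $\psi(G)$ are bounded entrywise in absolute value by $|\Sigma(r,r')|$ and $\eta_L^2|\Sigma(r,r')|$, respectively. They are positive semidefinite, so part 1 follows.

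For part 2, put $\omega=\tau^2/(1-f_0^2)$, which takes values in $[0,1]$. One observation has likelihood ratio $(1+\sigma f(R))/(1+\sigma f_0(R))$. With $G'$ an independent copy of $G$, the $\chi^2$-divergence $D_{\chi^2}$ of the mixture from the null satisfies

$$
1+D_{\chi^2}=\mathbb E\Big(1+\frac{\langle\phi(G),\omega\,\phi(G')\rangle}{L^2}\Big)^n
\le\mathbb E\exp\Big(\frac n{L^2}\langle\phi(G),\omega\,\phi(G')\rangle\Big),
$$

with inner products in $L_2(\mu)$.

Apply (F2) first in $G$ and then in $G'$. Each time, the exponent has conditional mean zero. This gives

$$
1+D_{\chi^2}\le\mathbb E\exp\big(t\langle\tilde G,\omega^*\tilde G'\rangle\big),\qquad
t=\frac{\pi^2n}{4L^2},\qquad \omega^*=\omega\,\dot\phi(G)\,\dot\phi(G'),
$$

where $\tilde G,\tilde G'$ are further independent copies of $G$.

Condition on $\omega^*$. Since $0\preceq\Sigma^{1/2}\omega^*\Sigma^{1/2}\preceq\Sigma$, the eigenvalues $\nu_j$ of the middle operator satisfy $\sum_j\nu_j^2\le n^{-2}$. The conditional expectation equals

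$$
\prod_j(1-t^2\nu_j^2)^{-1/2}\le(1-t^2/n^2)^{-1/2}\le1.005.
$$

The total variation is therefore at most $\frac12\sqrt{0.005}<0.04$. ∎

### 4.2 Proof of Lemma 2.3

**Duality.** The constraints $\Sigma(r,r)\le1$ hold strictly at $\Sigma=0$. Lagrange duality, with multipliers $\mu(r)d(r)$, gives

$$
\Gamma^2=\min_{d\ge0}\Big\{\mathbb E\,d(R)+\max_{\Sigma\succeq0,\ \|\Sigma\|_{\rm HS}\le1/n}\operatorname{tr}\big((A-d)\Sigma\big)\Big\}.
$$

The inner maximum is $\|(A-d)_+\|_{\rm HS}/n$, which proves part 1.

**Splitting.** Take an optimal $d$, and put $M=(A-d)_+$ and $P=d+M$. Then $A\preceq P$, so $\ker P\subseteq\ker T$. With $P^\dagger$ the pseudoinverse, define

$$
T_b=TP^\dagger M,\qquad T_c=TP^\dagger d.
$$

Then $T=T_b+T_c$. Since $0\preceq M\preceq P$,

$$
T_b^*T_b=MP^\dagger AP^\dagger M\preceq MP^\dagger M\preceq M.
$$

In the same way, $T_c^*T_c\preceq d$.

Define $b_r$ and $c_r$ by $T_bf=\mathbb E[f(R)b_R]$ and $T_cf=\mathbb E[f(R)c_R]$. The kernel $k$ represents $T_b^*T_b$, so $\|k\|_{\rm HS}\le\|M\|_{\rm HS}$. For $|f|\le1$, we have $|T_cf|^2\le\mathbb E[d(R)f(R)^2]\le\mathbb E\,d(R)$. Finally, $A-d\preceq A$ and monotonicity of eigenvalues give

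$$
\mathbb E|b_R|^2\le\operatorname{tr}M\le\operatorname{tr}A=\mathbb E|a_R|^2.
$$

This proves part 2.

**Concentration.** Put $Q=|T_bf|^2=\mathbb E\widehat Q_k$ and $\gamma=\|k\|_{\rm HS}/n$. Hoeffding's variance formula for U-statistics gives

$$
\operatorname{Var}\widehat Q_k\le\frac4n\,\mathbb E\langle b_R,T_bf\rangle^2+\frac{2\|k\|_{\rm HS}^2}{n(n-1)}\le4\gamma(Q+\gamma).
$$

Here we used $\|T_b\|_{\rm op}^2\le\|k\|_{\rm HS}$. By Chebyshev's inequality, with probability at least $0.95$,

$$
|\widehat Q_k-Q|\le\sqrt{80\gamma(Q+\gamma)}\le Q/2+41\gamma.
$$

Recall that $|T_cf|^2+\gamma\le\Gamma^2$. On this event,

$$
|Tf|^2\le2Q+2|T_cf|^2\le4\widehat Q_k+164\,\Gamma^2.
$$

Also, since $Q\le2|Tf|^2+2|T_cf|^2$,

$$
4\widehat Q_k\le6Q+164\gamma\le12|Tf|^2+164\,\Gamma^2.
$$

These two bounds prove part 3. ∎

### 4.3 Proof of Theorem 2.4

**Upper bound.** For a probability vector $\lambda$ on outcomes, Cauchy–Schwarz gives $\|u\|_1\le|u|_\lambda$. We use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$. In the norm $|\cdot|_\lambda$, the quantity $\Gamma^2$ of Lemma 2.3 is

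$$
\Gamma_\lambda^2=\max_{\Sigma\in\mathcal C_n}\sum_o\frac{s_\Sigma(o)}{\lambda(o)}.
$$

The sum is linear in $\Sigma$, and it is continuous and convex in positive $\lambda$. Its infimum over positive $\lambda$ is $\big(\sum_o\sqrt{s_\Sigma(o)}\big)^2$. As $\mathcal C_n$ is compact and convex, Sion's minimax theorem gives $\inf_\lambda\Gamma_\lambda=\Phi_n$. By lower semicontinuity, some probability vector $\lambda^*$ satisfies

$$
\Gamma_{\lambda^*}=\Phi_n.\tag{3}
$$

To compute $\lambda^*$, minimize $\mathbb E\,d(R)+\|M\|_{\rm HS}/n$ over $\lambda$, $d\ge0$ and $M\succeq0$, subject to $|Tf|_\lambda^2\le\langle f,(d+M)f\rangle$ for all $f$. This constraint is a linear matrix inequality by a Schur complement.

Apply Lemma 2.3 with $\lambda=(\lambda^*+p)/2$. The vectors $a_r$ are supported where $p>0$, so their norms are finite. We have

$$
\Gamma_\lambda^2\le2\Phi_n^2,\qquad \Delta(f)^2\le|Tf|_\lambda^2\le2\Delta_2(f)^2.
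$$

Hence $\Delta(f)^2\le U^2\le24\Delta_2(f)^2+656\Phi_n^2$ with probability at least $0.95$. This proves part 1.

**Lower bound.** The claim is immediate if $\Phi_n=0$. Otherwise, let $\Sigma$ attain (2), and let $G$ be centered Gaussian with covariance $\Sigma$. Then

$$
\Delta(G)=\sum_o\sqrt{s_\Sigma(o)}\,|\xi_o|
$$

for standard Gaussians $\xi_o$, which need not be independent.

Give outcome $o$ the weight $\sqrt{s_\Sigma(o)}/\Phi_n$. If $\Delta(G)<\Phi_n/32$, the outcomes with $|\xi_o|\le1/16$ carry at least half of the weight. Their expected weight is at most $\sqrt{2/\pi}/16<0.05$. By Markov's inequality,

$$
\Pr\big(\Delta(G)<\Phi_n/32\big)\le0.1.
$$

By Lemma 4.1, the covariance $\Sigma'$ of $\psi(G)/\eta_L$ is itself feasible in (2). Therefore

$$
\mathbb E\,\Delta(\psi(G))\le\eta_L\sum_o\sqrt{s_{\Sigma'}(o)}\le\eta_L\Phi_n.\tag{4}
$$

Take $L=5$, for which $\eta_L<7.6\cdot10^{-4}$. Then $\Delta(\psi(G))>\Phi_n/64$ has probability less than $0.05$. So $\Delta(\phi(G))\ge\Phi_n/64$ with probability at least $0.85$.

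Let $f=f_0+\tau\phi(G)/5$. Then $|f|\le1$. Since $Tf_0=0$, we have $\Delta(f)\ge\tau\Phi_n/320$ with probability at least $0.85$. Under the resulting mixture, any certificate satisfies $U'\ge\tau\Phi_n/320$ with probability at least $0.9\cdot0.85$. By Lemma 4.1, the same event has probability at least $0.765-0.04>0.7$ under $f_0$.

Taking $f_0=0$ and $\tau=1$ gives the lower bound on the radius. ∎

### 4.4 Proofs of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* A task is balanced and satisfies $\mathbb E[B\mid W]=0$. Hence

$$
\operatorname{Adv}(g)=\mathbb E\big|\mathbb E[B\mid Z,W]\big|=\Delta(g).
$$

For a random task, let $\Sigma(r,r')=\mathbb E[g(r)g(r')]$. Then $\Sigma(r,r)\le1$ and $\|\Sigma\|_{\rm HS}^2=\mathbb E\langle g,g'\rangle^2$. An admissible distribution on tasks thus has $\Sigma\in\mathcal C_n$. Since $\mathbb E|Tg(o)|\le\sqrt{s_\Sigma(o)}$, we get $\operatorname{Acc}_n\le\Phi_n$.

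For the reverse bound, take the optimal $G$ and $L=2$. In both criteria, $W$ is a function of $R$. So $\Pi u=u-\mathbb E[u\mid W]$ is an orthogonal projection on $L_2(\mu)$, and $T\Pi=T$.

The random function $g=\Pi\phi(G)/4$ satisfies $|g|\le1$ and $\mathbb E[g\mid W]=0$, so it is a task. By Lemma 4.1, its covariance has Hilbert–Schmidt norm at most $1/n$. By (4) and $\eta_2<0.214$,

$$
\mathbb E\operatorname{Adv}(g)\ge\tfrac14\big(\sqrt{2/\pi}-\eta_2\big)\Phi_n\ge\Phi_n/7.
$$

For the last claim, choose one of the $m$ tasks uniformly and multiply it by $t=\min\{1,m^{1/4}/\sqrt n\}$. Then $\mathbb E\langle g,g'\rangle^2\le t^4/m\le n^{-2}$, and the advantage is at least $t\beta$. ∎

*Proof of Corollary 2.6.* We have $\Phi_n\le\Gamma_p$ and $|Tf|_p=\Delta_2(f)$. Taking $d\equiv t$ in part 1 of Lemma 2.3 gives the bound.

In the symmetric case, $\lambda\mapsto\Gamma_\lambda^2$ is convex and invariant. Averaging over the group shows that the uniform vector $p$ minimizes it. The objective in part 1 of Lemma 2.3 is then convex and invariant in $d$, so a constant $d$ minimizes it. ∎

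### 4.5 Proof of Theorem 2.7

**The certificate.** Condition on the $N$ individuals. Regard $\{1,\dots,N\}$, with the uniform law, as a record space whose unknown function is $\boldsymbol\sigma=(\sigma_i)_{i\le N}$. The queried pairs are i.i.d. observations from this model. Hats denote the objects of Section 2.1 and (3) in this model. All of them are computed from the records alone.

Apply Lemma 2.3 in the norm given by

$$
\hat\lambda=\tfrac14\big(\hat\lambda^*+\hat p+\lambda_0+\hat J\lambda_0\big).
$$

It yields $\hat U$ such that, with conditional probability at least $0.95$,

$$
|\hat T\boldsymbol\sigma|_{\hat\lambda}\le\hat U\le C\big(|\hat T\boldsymbol\sigma|_{\hat\lambda}+\hat\Phi_n\big).\tag{5}
$$

We output $U=\hat U+80\sqrt{\chi/N}$.

Below we use $|Ju|_{J\lambda_0}\le|u|_{\lambda_0}$, and the same inequality for $\hat J$. Both follow from Cauchy–Schwarz in the sum over $v$.

**Sampling error.** Put $\bar f(w)=\mathbb E[\sigma\mid W=w]$, with value $0$ if $p(w)=0$. Define

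$$
e(v,w)=\frac1N\sum_i\big(\sigma_i-\bar f(w)\big)\kappa_{R_i}(v,w)-Tf(v,w).
$$

This is an average of i.i.d. centered vectors, so $\mathbb E|e|_{\lambda_0}^2\le4\chi/N$. Similarly, $\mathbb E|\hat p-p|_{\lambda_0}^2\le\chi/N$.

We have $(I-\hat J)(\bar f\hat p)=0$. Also $\hat JTf=0$, because $Tf$ sums to zero over $v$. Hence $\hat T\boldsymbol\sigma=Tf+(I-\hat J)e$, and

$$
|\hat T\boldsymbol\sigma-Tf|_{\hat\lambda}\le2|e|_{\lambda_0}+2|\hat Je|_{\hat J\lambda_0}\le4|e|_{\lambda_0}.\tag{6}
$$

At outcomes with $\hat p\ge p/2$, we have $\hat\lambda\ge p/8$. At all other outcomes, $|Tf|\le2p\le4|p-\hat p|$. Therefore

$$
\Delta^2\le|Tf|_{\hat\lambda}^2\le8\Delta_2^2+64\,|\hat p-p|_{\lambda_0}^2.\tag{7}
$$

**Stability of the program.** We claim that

$$
\mathbb E\hat\Phi_n\le C\big(\Phi_n+\sqrt{\chi/N}\big).\tag{8}
$$

For an array $(u_i)_{i\le N}$ of vectors, define the seminorm

$$
\mathcal N(u_i)=\max_{\Sigma\in\hat{\mathcal C}_n}\sum_o\Big(\frac1{N^2}\sum_{i,j}\Sigma_{ij}\,u_i(o)\,u_j(o)\Big)^{1/2}.
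$$

Then $\hat\Phi_n=\mathcal N(\hat a_i)$. The bound $|\Sigma_{ij}|\le1$ and Cauchy–Schwarz give, for any positive probability vector $\lambda$,

$$
\mathcal N(u_i)\le\frac1N\sum_i\|u_i\|_1,\qquad
\mathcal N(u_i)^2\le\max_{\Sigma\in\hat{\mathcal C}_n}\frac1{N^2}\sum_{i,j}\Sigma_{ij}\langle u_i,u_j\rangle_\lambda.\tag{9}
$$

Apply Lemma 2.3 to the true distribution, with $\lambda=(\lambda^*+\lambda_0+J\lambda_0)/3$. Here $\Gamma_\lambda^2\le3\Phi_n^2$ and $|a_r|_\lambda^2\le12\chi$. The resulting splitting does not depend on the sample. It satisfies $\mathbb E|b_R|_\lambda^2\le12\chi$, and hence $\mathbb E|c_R|_\lambda^2\le48\chi$. Write

$$
\hat a_i=(J-\hat J)\kappa_{R_i}+b_{R_i}+c_{R_i}.
$$

We bound the three terms in turn.

*First term.* By the first inequality in (9),

$$
\mathcal N\big((J-\hat J)\kappa_{R_i}\big)\le\sum_{v,w}\hat p(w)\,\big|p(v\mid w)-\hat p(v\mid w)\big|=\|(J-I)(\hat p-p)\|_1\le2|\hat p-p|_{\lambda_0}.
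$$

Its expectation is at most $2\sqrt{\chi/N}$.

*Second term.* Use the second inequality in (9) and separate the diagonal:

$$
\mathcal N(b_{R_i})^2\le\frac1{N^2}\sum_i|b_{R_i}|_\lambda^2+\frac1n\Big(\frac1{N^2}\sum_{i\ne j}k(R_i,R_j)^2\Big)^{1/2}.
$$

The expectation is at most $12\chi/N+\|k\|_{\rm HS}/n\le12\chi/N+3\Phi_n^2$.

*Third term.* By (9) and (F3),

$$
\mathcal N(c_{R_i})\le\sqrt{\pi/2}\ \sup_{|u|_\lambda\le1}\frac1N\sum_i|\langle u,c_{R_i}\rangle_\lambda|.
$$

The population version of this supremum equals $\sup_{|f|\le1}|\mathbb E[f(R)c_R]|_\lambda$, which is at most $\sqrt3\,\Phi_n$. By symmetrization and contraction [21], the expected empirical supremum exceeds it by at most

$$
2\,\mathbb E\Big|\frac1N\sum_i\epsilon_ic_{R_i}\Big|_\lambda\le2\sqrt{48\chi/N},
$$

where the $\epsilon_i$ are independent random signs. This proves (8).

**Conclusion.** By Markov's inequality, each of the following holds with probability at least $0.99$:

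$$
|e|_{\lambda_0}\le20\sqrt{\chi/N},\qquad
|\hat p-p|_{\lambda_0}\le10\sqrt{\chi/N},\qquad
\hat\Phi_n\le100\,\mathbb E\hat\Phi_n.
$$

They hold together with (5) with probability at least $0.92$. On this event, (5)–(8) give both inequalities of the theorem. ∎

### 4.6 Proofs of Theorem 2.8 and Proposition 2.9

*Proof of Theorem 2.8.* Let $G_\Sigma$ be centered Gaussian with covariance $\Sigma$, and put

$$
\Psi^2=\max_{\Sigma\in\mathcal C_n}\mathbb E\,\Delta_{\mathcal H}(G_\Sigma)^2.
$$

If $\Psi=0$, the seminorm vanishes and there is nothing to prove.

Work in the quotient $E=L_2(\mu)/\ker\Delta_{\mathcal H}$. Any random $u\in E$ with second moment $P=\mathbb E[u\otimes u]$ satisfies

$$
\mathbb E\,\Delta_{\mathcal H}(u)^2\le K^2\,\mathbb E\,\Delta_{\mathcal H}(G_P)^2.\tag{10}
$$

For finitely supported $u$, this is the definition of $K$. Carathéodory's theorem, applied to $(u\otimes u,\Delta_{\mathcal H}(u)^2)$, gives the general case.

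**Upper bound.** Consider two compact convex sets of tensors on $E$:

- the convex hull of $\{u\otimes u:\Delta_{\mathcal H}(u)=1\}$;
- the image of $\mathcal C_n/(2K^2\Psi^2)$, which contains $0$.

A common element would give $1\le1/2$ in (10), so the sets are disjoint. Hence some linear functional is at least $1$ on the first and at most $1$ on the second.

Pulled back to $L_2(\mu)$, this functional is a quadratic form $\langle f,Af\rangle$. It vanishes on $\ker\Delta_{\mathcal H}$ and satisfies

$$
\langle f,Af\rangle\ge\Delta_{\mathcal H}(f)^2,\qquad \max_{\Sigma\in\mathcal C_n}\operatorname{tr}(A\Sigma)\le2K^2\Psi^2.
$$

Lemma 2.3, applied to the map $A^{1/2}$, gives a kernel certificate of radius at most $26K\Psi$.

**Lower bound.** Let $G$ attain $\Psi$. By (F4), $\Delta_{\mathcal H}(G)\ge c_0\Psi$ with probability at least $0.9$. By Lemma 4.1 and (10), $\mathbb E\,\Delta_{\mathcal H}(\psi(G))\le K\eta_L\Psi$.

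Choose $5\le L\le C\sqrt{\log(eK)}$ with $K\eta_L\le c_0/40$. Then $\Delta_{\mathcal H}(\phi(G)/L)\ge c_0\Psi/(2L)$ with probability at least $0.85$. The last step of Appendix 4.3, with $f_0=0$, shows that every certificate has radius at least $c_0\Psi/(2L)$. ∎

*Proof of Proposition 2.9.* Let $\ell=\mathbb E[\sigma X]\in\mathbb R^D$, so that $\Delta_{\mathcal H}=\|\ell\|_q$. Bessel's inequality gives $\|\ell\|_2\le1$, and hence $\Delta_{\mathcal H}\le\|\ell\|_\infty^{1-2/q}\le1$.

Let $\hat\ell$ be the sample mean of $\sigma_iX_i$, and put $t=\sqrt{2\log(20D)/n}$. By Hoeffding's inequality, $\|\hat\ell-\ell\|_\infty\le t$ with probability at least $0.9$. So $(\|\hat\ell\|_\infty+t)^{1-2/q}$ is a certificate of radius at most $(2t)^{1-2/q}$.

Now let $U$ be a kernel certificate. Given the records, the set $\mathcal E$ of sign vectors $(\sigma_i)_{i\le n}$ with $U\ge1$ is a halfspace in the variables $\sigma_i\sigma_j$. Such sets form a class of VC dimension at most $n^2$.

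The $D$ columns of the $n\times D$ feature matrix are i.i.d. uniform on $\{\pm1\}^n$. Under $f(x)=x_j$, the violation is $1$ and the sign vector is exactly the $j$-th column. Averaging the validity of $U$ over $j$ and applying the uniform VC bound [22, Theorem 8.3.23] gives

$$
0.9\le\mathbb E\,\frac1D\sum_{j=1}^D\mathbf 1\{\text{column }j\in\mathcal E\}\le\Pr\nolimits_{f=0}(U\ge1)+\frac{Cn}{\sqrt D}.
$$

For $n\le c\sqrt D$, we get $\Pr_{f=0}(U\ge1)\ge1/2$. The radius is therefore at least $1$. ∎
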